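\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Step}[1]{\par\medskip\noindent\textbf{#1}\quad}
\def\P{\mathrm{pr}}
\def\cA{\mathcal{A}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cF{\mathcal{F}}
\def\sL{\mathcal{L}}
\def\FDP{\mathrm{FDP}}
\def\1{\mathbb{I}}

\title{Controlling the False Discovery Rate with Logarithmically Many Fits of a Fallback Learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Selecting among $p$ covariates with a black-box learner and no covariate model usually means refitting once per covariate, or else trusting one fitted model at inputs on which it was not trained. We show that logarithmically many fits suffice, for every covariate distribution and any number of signals. We assume a bounded regression function, a pilot estimate with squared error at most $\epsilon$, and a \emph{fallback learner}. On its own training distribution, such a learner competes, up to a factor $1+\alpha/20$ and an additive $\epsilon$, with the rule that returns the regression function unless a relevant covariate is missing, and a supplied fallback value otherwise. Our procedure makes $O\{\alpha^{-1}\log(1/\epsilon)\log p\}$ fits, each on fresh unlabelled covariates. With high probability in finite samples, its false discovery proportion is at most $\alpha$ and it selects every covariate whose leave-one-covariate-out importance is at least $32\epsilon/\alpha$. For fixed small $\alpha$ and $\epsilon$, the order $\log p$ is optimal among black-box procedures. In the same worst-case sense, order $p$ fits are needed, up to logarithms, if training only deletes whole columns, if the learner has no fallback, or if the familywise error rate must be controlled.
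\end{abstract}

\section{Introduction}

Flexible learning algorithms are routinely used to predict a response from thousands of covariates, and one training run can be the most expensive step of an analysis. An analyst who wants to know which covariates matter therefore needs both an error guarantee and a small number of training runs.

Let $X=(X_1,\ldots,X_p)$ have an arbitrary distribution $P_X$, and write $\|\cdot\|$ for the norm of $L^2(P_X)$. Suppose that the regression function $f^*(x)=E(Y\mid X=x)$ takes values in $[-1,1]$ and depends only on the coordinates in an unknown set $S\subseteq[p]$. The covariates in $\cH_0=[p]\setminus S$ are null. A selected set $\cA$ has false discovery proportion
\[
\FDP_\cA=|\cA\cap\cH_0|/(1\vee|\cA|),
\]
whose mean is the false discovery rate (FDR)~\cite{BH}. We measure signal strength by the leave-one-covariate-out (LOCO) importance~\cite{Lei,Williamson},
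\[
\varphi_j=\inf\{\|f^*-g\|^2: g\text{ is a function of }x_{-j}\}.
\]

If $P_X$ is known, one fit suffices, through Model-X knockoffs~\cite{Candes} or holdout randomization~\cite{Tansey}. If it is unknown, one can fit imputation models for each covariate~\cite{Semi}, or refit the learner with each covariate deleted. When the learner has squared error $\epsilon$, these $p$ refits separate the nulls from the covariates with $\varphi_j\gtrsim\epsilon$. Linearization~\cite{Gao} and minipatch ensembles~\cite{Gan} make refitting cheaper for particular learners. Group testing~\cite{Zhou} saves fits when few covariates matter, but its cost is at least proportional to their number. A single model trained on randomly masked inputs~\cite{Frye,Covert} can stand in for all the refits, provided that it learns all the reduced regression functions.

Wen, Ren and Zou~\cite{MAS} recently proposed Model-Agnostic Selection (MAS), which needs neither a covariate model nor refitting per covariate. It evaluates a fitted model after replacing $X_j$ by an \emph{agent}, such as a constant. Their asymptotic FDR guarantee assumes that the model remains accurate under all $p$ agent distributions; see their Condition~(C3). A guarantee on prediction error does not give this. Indeed, Hooker, Mentch and Zhou~\cite{Hooker} argue that reliable importance requires at least one more fitted model. This leaves a basic question. \emph{If $P_X$ is arbitrary, and a learner is trusted only on the distribution it was trained on, how many fits does FDR-controlled selection take?}

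\subsection{Our main ideas and contributions}

For the fallback learners defined below, with fixed accuracy and FDR level, the answer is of order $\log p$. Our procedure, \emph{Selection with Fallback Agents} (SFA), has three ingredients.

\begin{itemize}
\item[1.] \emph{Agents in training, with a fallback}. In each training row we replace one covariate by a missing-value symbol. We also append the best prediction found so far without that covariate. We ask the learner to compete with just one rule: use $f^*$ when the missing covariate is null, and the appended value otherwise. No reduced regression function has to be learnable.

\item[2.] \emph{An FDP bound from one more fit}. This rule removes nearly all the error on null covariates and none on the others. With suitable sampling weights, the average relative improvement achieved by the learner is therefore an approximate upper bound on the FDP of the candidate set.

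\item[3.] \emph{Progress when the bound is large}. A large bound means that many reduced models have improved. They become the next fallbacks, and covariates shown to be dispensable are dropped. This can happen only logarithmically often.
\end{itemize}

Given a pilot estimate and a fallback learner of accuracy $\epsilon$, and fresh unlabelled covariates for each fit, Theorem~\ref{thm:main} gives finite-sample FDP control with $O\{\alpha^{-1}\log(1/\epsilon)\log p\}$ fits. It also gives full power at $\varphi_j\ge32\epsilon/\alpha$, which for fixed $\alpha$ is the order attained above with $p$ refits. No sparsity, minimum signal, or $n^{-1/4}$ rate is required. Theorem~\ref{thm:lower} shows that, at fixed accuracy, no black-box procedure improves on $\log p$. It also shows that nearly $p$ fits are needed if training only deletes whole columns, if there is no fallback, or if the familywise error rate is controlled. Theorem~\ref{thm:sparse} removes the dependence on $p$ from the number of fits when a sparsity bound is available.

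Some of the devices have a history. Passing earlier predictions to a new learner is stacking~\cite{Wolpert}, and reweighting with a potential argument comes from boosting~\cite{FS}. Updates that use a new model on a subgroup and the old one elsewhere appear in multi-group learning~\cite{GKR,Tosh}. The step we add is to read the improvement as a bound on false discoveries. Our lower bounds hide information in one covariate, as Shah and Peters~\cite{Shah} do, and use an oracle that reveals one piece at a time~\cite{NY}. A related use of random decoys appears in~\cite{Okoroafor}.

Section~\ref{sec:method} describes SFA, Section~\ref{sec:theory} gives the upper and lower bounds, and Section~\ref{sec:sparse} treats sparsity. Proofs are in the appendices.

\section{Selection with Fallback Agents}\label{sec:method}

\subsection{Fallback extension of the regression function}

Our agent is a symbol $*$, meaning ``missing''. Write $x^j$ for $x$ with its $j$th coordinate replaced by $*$, and define $x^J$ likewise for $J\subseteq[p]$. A \emph{training point} $(x,b,z)$ consists of a possibly incomplete covariate vector $x$, a fallback value $b\in[-1,1]$ and a label $z\in[-1,1]$. A \emph{learner} $\sL$ is a possibly randomized map from $n$ training points to a function $h(x,b)$ with values in $[-1,1]$. One use of $\sL$ is a \emph{fit}. For a distribution $Q$ of training points, let $R_Q(h)=E_Q\{z-h(x,b)\}^2$.

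The \emph{fallback extension} of $f^*$ is
\begin{equation}\label{eq:ext}
F^*(x,b)=\begin{cases}f^*(x),&\text{if no coordinate in $S$ is missing},\\ b,&\text{otherwise}.\end{cases}
\end{equation}
It is well defined because $f^*$ reads only $x_S$. It is also hardly more complex than $f^*$. For example, encode a missing entry by a zero and an indicator $m_j$, and put $u=2\sum_{j\in S}m_j$. Then
\[
F^*=b+(f^*-b-u)_+-(b-f^*-u)_+ ,
\]
so a ReLU network for $f^*$ needs two more units, with skip connections from $b$ and the indicators.

\subsection{Bounding the FDP with one more fit}\label{sec:fdp}

Let $\hat f$ be a pilot estimate of $f^*$ with values in $[-1,1]$. The responses are used only to obtain $\hat f$. For each $j$ we keep a \emph{reduced model} $g_j$, a function of $x_{-j}$ with values in $[-1,1]$. We estimate its error $d_j=\|\hat f-g_j\|^2$ by an average $\hat d_j$ over $m$ fresh draws of $X$. The initial models are arbitrary. With $g_j(x)=\hat f(x_{-j},c)$ for a constant $c$, the quantity $d_j$ is the plug-in version of the squared-error agent-X importance of~\cite{MAS}.

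Fix a tolerance $\tau\in(0,1]$ and a nonempty candidate set $\cC$ on which $\hat d_j>\tau$. Generate $n$ independent training points
\begin{equation}\label{eq:train}
\big(X^{j},\,g_j(X),\,\hat f(X)\big),
\end{equation}
each with a fresh $X\sim P_X$ and an independent index $j\in\cC$ drawn with probability proportional to $1/\hat d_j$. Fit $h$ to them. This single fit gives a new reduced model $h_j(x)=h\{x^j,g_j(x)\}$ for every $j\in\cC$. Estimate $e_j=\|\hat f-h_j\|^2$ by an average $\hat e_j$ over $m$ fresh draws of $X$, shared by all $j$, and put
\begin{equation}\label{eq:est}
\widehat\FDP=\frac1{|\cC|}\sum_{j\in\cC}\Big(1-\frac{\hat e_j}{\hat d_j}\Big)_+ .
\end{equation}

If $h$ were $F^*$, the ratio $e_j/d_j$ would be one for $j\in S$ and near zero for $j\in\cH_0$, so \eqref{eq:est} would estimate $\FDP_\cC$. The actual $h$ may treat individual covariates quite differently. However, the sampling weights make its risk nearly proportional to the average of these ratios. A learner that does as well as $F^*$ therefore cannot make \eqref{eq:est} much smaller than $\FDP_\cC$.

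\subsection{SFA algorithm}

Algorithm~\ref{alg} repeats this step until the bound is small. It never evaluates a conditional distribution of the covariates.

\begin{algorithm}[htbp]
\small
\caption{Selection with Fallback Agents (SFA)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Pilot $\hat f$, initial models $g_j$, learner $\sL$, unlabelled draws of $X$, level $\alpha\in(0,1)$, tolerance $\tau\in(0,1]$;
\STATE Compute $\hat d_j$ for $j\in[p]$ and set $\cC=\{j:\hat d_j>\tau\}$;
\WHILE{$\cC\neq\emptyset$}
\STATE Fit $h$ to $n$ fresh training points \eqref{eq:train};
\STATE Compute $\hat e_j$ for $j\in\cC$, and $\widehat\FDP$ from \eqref{eq:est};
\STATE If $\widehat\FDP\le\alpha/2$, leave the loop;
\STATE For each $j\in\cC$ with $\hat e_j<\hat d_j$, replace $(g_j,\hat d_j)$ by $(h_j,\hat e_j)$;
\STATE Remove from $\cC$ every $j$ with $\hat d_j\le\tau$;
\ENDWHILE
\RETURN $\cA=\cC$.
\end{algorithmic}
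\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\subsection{FDR control and the number of fits}

The following two conditions involve an accuracy $\epsilon$ and a failure probability $\eta\in(0,1)$.

\begin{assumption}[Pilot]\label{a:pilot}
The pilot is independent of the draws used by SFA, and $\|\hat f-f^*\|^2\le\epsilon$ with probability at least $1-\eta$.
\end{assumption}

\begin{assumption}[Fallback learner]\label{a:learner}
For every $Q$, the function $h$ fitted to $n$ independent draws from $Q$ satisfies, with probability at least $1-\eta$,
\[
R_Q(h)\le(1+\alpha/20)R_Q(F^*)+\epsilon .
\]
\end{assumption}

Assumption~\ref{a:learner} is an oracle inequality of the usual distribution-free kind, with the single comparator $F^*$. It says nothing about $h$ away from $Q$, and $h$ may use every covariate. We apply it only to the distributions that the algorithm generates. It does restrict the learner: a linear model in the raw inputs cannot in general express \eqref{eq:ext}. The next result shows that it carries essentially no statistical cost.

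\begin{proposition}\label{prop:erm}
Let $\cF$ be a finite family of pairs $(f,S_f)$, where $f$ takes values in $[-1,1]$ and reads only $x_{S_f}$. Suppose that some pair has $S_f=S$ and $\sup|f-f^*|\le a$. Then least squares over the fallback extensions of these pairs satisfies Assumption~\ref{a:learner} with
\[
\epsilon=C\alpha^{-1}\{a^2+n^{-1}\log(2|\cF|/\eta)\},
\]
where $C$ is an absolute constant.
\end{proposition}

Taking $\cF$ to be a net of a function class gives the familiar balance between approximation error and entropy for estimating $f^*$ alone. Now define
\[
L=1+\log(4/\tau),\qquad N=1+\lfloor(4L/\alpha)\log_2(2p)\rfloor .
\]

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} always stops after at most $N$ fits. Suppose that Assumptions~\ref{a:pilot}--\ref{a:learner} hold, that $\tau\ge16\epsilon/\alpha$, and that $m\ge3600\,\alpha^{-2}\tau^{-1}\log(4pN/\eta)$. Then, for every $P_X$, with probability at least $1-(N+2)\eta$,
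\[
\FDP_\cA\le\alpha\qquad\text{and}\qquad\{j:\varphi_j\ge2\tau\}\subseteq\cA .
\]
In particular, the FDR is at most $\alpha+(N+2)\eta$.
\end{theorem}

The algorithm uses at most $Nn+(N+1)m$ unlabelled rows. If only one labelled sample is available, it is split into $O(N)$ parts. The accuracy $\epsilon$ enters only through the choice of $\tau$, so an upper bound on it is enough.

\begin{remark}
For degenerate $P_X$ the set $S$ need not be unique, and Theorem~\ref{thm:main} applies to any $S$ for which Assumption~\ref{a:learner} holds. If $P_X$ has a positive density with respect to a product probability measure, the smallest choice is $S=\{j:\varphi_j>0\}$. Indeed, $\varphi_j=0$ then means that averaging out $x_j$ under the product measure leaves $f^*$ unchanged, and these averaging operations commute. For this $S$, the set $\cH_0$ contains every covariate that is conditionally independent of $Y$ given the others.
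\end{remark}

\begin{remark}
MAS measures signals by agent-X importance, which can be much larger than $\varphi_j$ under strong dependence. That quantity can depend on $f^*$ outside the support of $X$, so it is not identified for general $P_X$. The assumptions of Theorem~\ref{thm:main} and those of~\cite{MAS} do not imply one another.
\end{remark}

\subsection{Lower bounds on the number of fits}

A \emph{black-box procedure} receives independent labelled rows. It may fit $\sL$ to any adaptively chosen sets of $n$ training points, and it may evaluate the pilot and the fitted functions at any inputs. It cannot inspect them in other ways. The numbers of rows and evaluations are bounded by arbitrary functions of $(n,p)$, and computation is unlimited. The covariates take values in the positive integers.

An \emph{instance} consists of the distribution of $(X,Y)$, the pair $(f^*,S)$, the pilot and the learner. We call it \emph{admissible} if Assumptions~\ref{a:pilot}--\ref{a:learner} hold with the factor $1+\alpha/20$ replaced by one. We call it \emph{admissible without fallback} if the same holds with $F^*$ replaced by some $[-1,1]$-valued function of $x_S$ alone that extends $f^*$ to incomplete inputs.

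\begin{theorem}\label{thm:lower}
Fix $\alpha\in(0,1/4)$ and $\epsilon\in(0,1)$. Let $p\to\infty$, $\eta=p^{-2}$ and $n\ge(\log p)^9$. Consider a black-box procedure of one of the following kinds.
\begin{enumerate}[label=(\alph*)]
\item It has FDR at most $\alpha$ on all admissible instances, and makes at most $\frac15\log_2p$ fits.
\item It has FDR at most $\alpha$ on all admissible instances, and makes $o(p)$ fits. In each fit the covariate vectors are observed rows with a common, possibly empty, set of columns deleted.
\item It has FDR at most $\alpha$ on all instances admissible without fallback, and makes $o\{p/(\log p)^4\}$ fits.
\item It has $\P(\cA\cap\cH_0\ne\emptyset)\le\alpha$ on all admissible instances, and makes $o(p)$ fits.
\end{enumerate}
Then some instance of the stated class has a nonempty set $D$ of covariates with $\varphi_j=1/4$ for which
\[
E|\cA\cap D|/|D|\le4\alpha+o(1).
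\]
\end{theorem}

Suppose that $\epsilon\le\alpha/256$, and run SFA at level $\alpha/2$ with $\tau=1/8$. For large $p$ it has FDR at most $\alpha$ on all admissible instances, and it selects every covariate with $\varphi_j\ge1/4$ with probability tending to one. By part~(a), \emph{the number of fits required for this task is exactly of order $\log p$}.

Parts~(b)--(d) are sharp up to the displayed logarithms. To see this, delete column $j$ and fit with label $\hat f(X)$. The resulting risk is at most $2\epsilon$ for a null $j$, and at least $(\varphi_j^{1/2}-\epsilon^{1/2})_+^2$ for any $j$. Thus $p$ such fits control the familywise error rate without a fallback.

\begin{remark}
Part~(b) covers every method that trains a bounded number of models on intact rows and then perturbs their inputs. Examples are MAS, permutation importance, and Shapley values of a fitted model. Such methods therefore need some further assumption, such as the accuracy under agent distributions used in~\cite{MAS}.
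\end{remark}

\section{Sparsity-Powered Enhancement}\label{sec:sparse}

Suppose that $|S|\le\bar s$ for a known $\bar s\ge1$. One preliminary fit with input dropout~\cite{Dropout} then removes all but $O(\bar s/\tau)$ covariates, whatever $P_X$ is.

Let $q=\tau/(32\bar s)$. A \emph{random mask} $J$ contains each $j\in[p]$ independently with probability $q$. Fit $h$ to $n$ independent points $(X^J,0,\hat f(X))$. Then draw $B=\lceil4p+8\log(1/\eta)\rceil$ new masks. For each, estimate $e_J=E_X\{\hat f(X)-h(X^J,0)\}^2$ on one shared set of $m$ fresh rows. Discard every covariate that lies in a mask whose estimate is at most $\tau$, and run Algorithm~\ref{alg} with the remaining set $\cC_0$ in place of $[p]$ in line~1. Discarded covariates stay in the inputs.

\begin{theorem}\label{thm:sparse}
Suppose that the conditions of Theorem~\ref{thm:main} hold, that $|S|\le\bar s$, and that also $m\ge3600\,\alpha^{-2}\tau^{-1}\log(2B/\eta)$. Let $s_*=1\vee|\{j:\varphi_j\ge2\tau\}|$. With probability at least $1-(N+5)\eta$, we have $|\cC_0|\le64\bar s/\tau$, both displayed conclusions of Theorem~\ref{thm:main} hold, and the number of fits is at most
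\[
2+\frac{4L}{\alpha}\log_2\frac{128\,\bar s}{\tau s_*}.
\]
\end{theorem}

For fixed $\alpha$ and $\tau$ this is $O\{\log(2\bar s)\}$. If a fixed fraction of $\bar s$ covariates have $\varphi_j\ge2\tau$, the number of fits is bounded independently of both $p$ and $\bar s$.

\section{Concluding Remarks}

With a fallback learner and fresh unlabelled covariates, FDR-controlled selection needs neither a covariate model nor accuracy off the training distribution, and its cost in fits is logarithmic in $p$. Tolerating a fraction of false discoveries is essential for this saving, since familywise control takes order $p$ fits at fixed accuracy.

Several questions remain. We do not know whether the factor $\alpha^{-1}\log(1/\epsilon)$ in the number of fits is necessary, or whether rows can be reused across fits. We do not claim that the threshold $\epsilon/\alpha$ is optimal; with access to the function class, a single coefficient can be resolved more finely~\cite{Gu}. The lower bounds concern the worst case over learners, and a particular learner may allow fewer fits. Finally, our constants are not tuned, and we have not studied SFA numerically.

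\appendix

\section{Proofs of the Upper Bounds}

Throughout, $\gamma=\alpha/20$.

\subsection{Proof of Theorem~\ref{thm:main}}

\Step{Step 1}(Number of fits). Consider
\[
\Phi=\sum_{j\in\cC}\{1+\log(\hat d_j/\tau)\}.
\]
Since $\tau<\hat d_j\le4$ on $\cC$, each summand lies in $[1,L]$. Let $r_j=(1-\hat e_j/\hat d_j)_+$. Lines~6--7 lower the $j$th summand by at least $r_j$. Indeed, if $j$ is removed, its summand drops by at least one. If it stays and is updated, its summand drops by $\log(\hat d_j/\hat e_j)\ge r_j$. Hence every round that passes line~5 lowers $\Phi$ by more than $\alpha|\cC|/2$.

While $c/2<|\cC|\le c$, we have $0\le\Phi\le cL$, and each such round lowers $\Phi$ by more than $\alpha c/4$. So at most $4L/\alpha$ of them start in this range. The set $\cC$ only shrinks, and at most $\log_2(2p)$ dyadic ranges cover $[1,p]$. Adding the last round gives at most $N$ fits.

\Step{Step 2}(A good event). The algorithm computes at most $p(N+1)\le2pN$ averages, each on rows independent of the function being averaged. By Lemma~\ref{lem:rel}, with probability at least $1-\eta$ every average $\hat e$ and its mean $e$ satisfy
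\begin{equation}\label{eq:rel}
|\hat e-e|\le\gamma(e\vee\tau).
\end{equation}
In particular,
\begin{equation}\label{eq:rel2}
e\le(\hat e\vee\tau)/(1-\gamma),\qquad\hat e\le(1+\gamma)e+\gamma\tau .
\end{equation}
Given the past, the training points of a round are independent and identically distributed, so Assumption~\ref{a:learner} applies conditionally. With probability at least $1-(N+2)\eta$, the bound \eqref{eq:rel}, the pilot bound and all the learner bounds therefore hold together. We work on this event.

\Step{Step 3}(The FDP bound). Fix a round, let $Q$ be the law of \eqref{eq:train}, and put $W=\sum_{j\in\cC}1/\hat d_j\le|\cC|/\tau$. By \eqref{eq:ext}, $F^*\{X^j,g_j(X)\}$ equals $g_j(X)$ for $j\in S$ and $f^*(X)$ for $j\notin S$. So \eqref{eq:rel2} gives
\[
WR_Q(F^*)\le\sum_{j\in\cC\cap S}\frac{d_j}{\hat d_j}+W\epsilon\le\frac{|\cC\cap S|}{1-\gamma}+W\epsilon .
\]
The learner bound then yields
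\[
\sum_{j\in\cC}\frac{e_j}{\hat d_j}=WR_Q(h)\le\frac{1+\gamma}{1-\gamma}|\cC\cap S|+\frac{3\epsilon|\cC|}{\tau}.
\]
Apply \eqref{eq:rel2} again, and use $(1+\gamma)^2/(1-\gamma)\le1+4\gamma$. This gives
\[
1-\widehat\FDP\le\frac1{|\cC|}\sum_{j\in\cC}\frac{\hat e_j}{\hat d_j}\le(1+4\gamma)(1-\FDP_\cC)+\frac{4\epsilon}{\tau}+\gamma .
\]
Therefore
\[
\FDP_\cC\le\widehat\FDP+5\gamma+4\epsilon/\tau\le\widehat\FDP+\alpha/2 .
\]
The algorithm returns either the empty set or a set with $\widehat\FDP\le\alpha/2$. Hence $\FDP_\cA\le\alpha$.

\Step{Step 4}(Power). If $j\notin\cA$, some function $g_j$ of $x_{-j}$ had $\hat d_j\le\tau$. By \eqref{eq:rel2} and $\epsilon\le\tau/16$,
\[
\varphi_j^{1/2}\le\|f^*-\hat f\|+\|\hat f-g_j\|\le\{1/4+(1-\gamma)^{-1/2}\}\tau^{1/2}<(2\tau)^{1/2}.
\]
This completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

Add to the event of Step~2 the learner bound for the preliminary fit, and \eqref{eq:rel} for the $B$ new averages. This costs probability $2\eta$. A random mask meets $S$ with probability at most $q\bar s$. So in the preliminary fit $F^*$ has risk at most $\epsilon+4q\bar s\le3\tau/16$, and
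\[
E_J(e_J)\le1.05\,(3\tau/16)+\tau/16\le0.26\,\tau .
\]
Call a mask good if $e_J\le0.9\,\tau$. By Markov's inequality, a new mask is good with probability at least $0.7$. By \eqref{eq:rel}, all members of a good mask are discarded.

Reveal the $B$ masks in turn. Suppose that at least $2/q$ covariates are not yet covered by good masks. The next mask misses all of them with probability at most $e^{-2}<0.2$. So with probability at least $1/2$ it is good and covers a new covariate. Consequently, the probability that $2/q$ or more remain at the end is at most
\[
\P\{\mathrm{Binomial}(B,1/2)<p\}\le e^{-B/8}\le\eta .
\]
Outside this event, $|\cC_0|\le2/q=64\bar s/\tau$.

For $j\in J$, the function $h(x^J,0)$ does not read $x_j$. Step~4 therefore also applies to the discarded covariates, and Step~3 is unchanged. In every round we now have $s_*\le|\cC|\le64\bar s/\tau$. Counting dyadic ranges as in Step~1, and adding the preliminary fit, gives the stated bound.\qed

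\subsection{Proof of Proposition~\ref{prop:erm}}

Let $\kappa=\gamma/4$ and $t=9\kappa^{-2}n^{-1}\log(2|\cF|/\eta)$. By Lemma~\ref{lem:rel}, with probability at least $1-\eta$ every extension has training risk within $\kappa(R_Q+t)$ of its risk $R_Q$. Let $F$ be the extension of the approximating pair. The minimizer $h$ then satisfies
\[
(1-\kappa)R_Q(h)\le(1+\kappa)R_Q(F)+2\kappa t .
\]
Since $|F-F^*|\le a$, we also have $R_Q(F)\le(1+\kappa)R_Q(F^*)+(1+1/\kappa)a^2$. The result follows from $(1+\kappa)^2/(1-\kappa)\le1+\gamma$.\qed

\section{Proof of Theorem~\ref{thm:lower}}

We draw an instance at random and bound the average power. It is convenient to use $p+1$ covariates $X_0,X_1,\ldots,X_p$, which affects none of the claims. In each part we choose a set $U\subseteq[p]$ of nulls and a disjoint set $D\subseteq[p]$. Then $S=\{0\}\cup([p]\setminus U)$. The event $D=\emptyset$ will always have probability $o(1)$ and is discarded.

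\subsection{The common construction}

\Step{Step 1}(Data). Let $\Lambda$ be a large integer. For each \emph{key} $u\in[\Lambda]$ and each $j\in[p]$, independently draw \emph{valid tokens} uniformly from $[\Lambda]$. Draw one token if $j\notin D$. Draw two distinct tokens, carrying the signs $+1$ and $-1$, if $j\in D$. These tables are part of the instance.

A row has a uniform key $X_0$. Given the key, the $X_j$ are independent and uniform among their valid tokens. The response $Y$ is one half of the product of the signs of $X_j$ over $j\in D$. Thus $\varphi_j=1/4$ for $j\in D$.

For any input $x$, let $M(x)$ be its set of missing coordinates. Let $I(x)\supseteq M(x)$ be the set of coordinates that are missing or hold a token not valid for the key $x_0$. If the key is missing, put $I(x)=M(x)$, which then contains $0$. When $I(x)$ avoids $D\cup\{0\}$, let $y(x)$ be one half of the product of the signs over $D$. For $W\subseteq[p]\setminus D$, define
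\[
f_W(x)=y(x)\1\{I(x)\subseteq W\},\qquad
F_W(x,b)=\begin{cases}f_W(x),&\text{if }M(x)\subseteq W,\\ b,&\text{otherwise}.\end{cases}
\]
The function $f_W$ reads no coordinate in $W$, and $f_W(X)=Y$ almost surely. Except in part~(c), we take $f^*=f_U$, so that $F^*=F_U$. The pilot is always $f_\emptyset$, which has zero error.

\Step{Step 2}(What the procedure sees). Our learners, and the functions they return, use an input only through $M$, $I$, $y$ and $b$. As $\Lambda\to\infty$, the observed keys are distinct with probability tending to one. Given distinct keys, the observed tokens and responses are uniform and independent, whatever $D$ is. So the rows are independent of all the hidden sets.

Define $I^\circ$ and $y^\circ$ from the rows alone. If $x$ has the key of row $i$, put $I^\circ(x)=\{j:x_j\ne X_{ij}\}$ and $y^\circ(x)=Y_i$. Otherwise put $y^\circ(x)=0$, with $I^\circ(x)=[p]$ for an unobserved key and $I^\circ(x)=M(x)$ for a missing key.

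Run the interaction with $(I^\circ,y^\circ)$ in place of $(I,y)$. It agrees with the real interaction until the procedure submits a valid token that it has not observed for that key and coordinate. It does not depend on those tokens, so each submitted coordinate hits one with probability at most $2/(\Lambda-1)$. The number of submitted points is bounded independently of $\Lambda$. Choosing $\Lambda$ large, we may therefore assume, at a cost $o(1)$, that $I$ and $y$ are the known functions $I^\circ$ and $y^\circ$. The formula for $F_W$ then makes sense for all $W\subseteq[p]$. The real learner, however, may use it only when $W\cap D=\emptyset$.

\Step{Step 3}(Admissibility). Write $\hat R$ for the training risk. In parts~(a), (c) and (d), the learner computes a \emph{proposal}. It \emph{concedes}, returning the comparator instead, if the proposal is undefined or its training risk exceeds that of the comparator by more than $\epsilon/2$. For each instance, the proposals will lie in a fixed family of cardinality $\exp[O\{(\log p)^8\}]$. By Hoeffding's inequality and $n\ge(\log p)^9$, the training risks of all proposals and of the comparator are within $\epsilon/4$ of their means with probability at least $1-p^{-2}$. This holds for every $Q$ once $p$ is large. The learner thus has the required guarantee.

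\Step{Step 4}(From independence to low power). Suppose that $U$ is a uniformly random subset of $[p]$. Suppose also that, with probability $1-o(1)$, the output $\cA$ equals a set $\cA^\circ$ independent of $U$. If $\cA^\circ$ has $r\ge1$ members in $[p]$, its conditional mean FDP is at least $r/\{2(r+1)\}\ge1/4$. FDR control then gives
\[
\P(\cA\cap[p]\ne\emptyset)\le4\alpha+o(1),
\]
which bounds the average power.

\Step{Step 5}(Heavy coordinates). Let $\ell=\lceil2\log_2p\rceil$. In parts~(a) and (c) we attach to each input a set $\Gamma(x)\subseteq[p]$ of size at most $\ell$. For a given training set, let $\mu_j$ be the fraction of its points with $j\in\Gamma(x)$. For a parameter $H$, let $T=\{j:\mu_j>1/H\}$. Since $\sum_j\mu_j\le\ell$,
\begin{equation}\label{eq:heavy}
|T|\le\ell H,\qquad\sum_{j\notin T}(4\mu_j)^2\le16\ell/H .
\end{equation}

\subsection{Part (a)}

Let $K=\lfloor\frac12\log_2p\rfloor$ and $H=(\log p)^6$. Draw independent uniform subsets $U_1,\ldots,U_K$ of $[p]$, and put
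\[
U=U_K,\qquad D=[p]\setminus(U_1\cup\cdots\cup U_K).
\]
Then $\P(D=\emptyset)\le e^{-\sqrt p}$. For large $p$ the procedure makes at most $K/2$ fits. The learner will use the earlier sets as decoys and disclose at most one per fit.

Truncate $F_W$ by setting
\[
\tilde F_W(x,b)=\begin{cases}y(x)\1\{I(x)\subseteq W,\ |I(x)|\le\ell\},&\text{if }M(x)\subseteq W\text{ and }|M(x)|\le\ell,\\ b,&\text{otherwise}.\end{cases}
\]
At a fixed input, $\tilde F_W\ne F_W$ with probability at most $2^{-\ell}$ for a uniform $W$. If the key is present, let $\Gamma(x)=I(x)$ when $|I(x)|\le\ell$, and $\Gamma(x)=M(x)$ when $|M(x)|\le\ell<|I(x)|$. In all other cases let $\Gamma(x)=\emptyset$. Then $\tilde F_W(x,b)$ depends on $W$ only through $W\cap\Gamma(x)$. Define
\[
\rho(W)=\min_{V\subseteq T}\hat R\big(\tilde F_{(W\setminus T)\cup V}\big),
\]
with a fixed rule for ties. Changing whether $j\notin T$ belongs to $W$ changes $\rho(W)$ by at most $4\mu_j$. Let $\bar\rho$ be the mean of $\rho(W)$ over uniform $W$. By \eqref{eq:heavy} and Lemma~\ref{lem:bd},
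\begin{equation}\label{eq:rho}
E|\rho(W)-\bar\rho|\le2(\ell/H)^{1/2}.
\end{equation}

The learner concedes if $T\cap D\ne\emptyset$. Otherwise it draws $\xi$ uniformly from $[0,\epsilon/4]$ and finds the smallest $k$ with
\[
\rho(U_k)\le\rho(U_K)+\xi .
\]
It proposes the function attaining $\rho(U_k)$. A proposal is determined by $(k,T,V)$, so the logarithm of their number is $O(\ell H\log p)$, and Step~3 applies. The training risk of the proposal is at most $\hat R(\tilde F_{U_K})+\epsilon/4$.

Compare this with an ideal interaction that never concedes. At fit $t$ it uses the smallest $k<t$ with $\rho(U_k)\le\bar\rho+\xi$, and $k=t$ if there is none. Its $t$th training set is independent of $U_t,\ldots,U_K$. Condition on that training set and on $U_1,\ldots,U_{t-1}$. The real learner answers it differently only if one of four events occurs.
\begin{enumerate}[label=(\roman*)]
\item $T$ meets $D$. This has probability at most $\ell H2^{-K/2}$.
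\item For some $k<t$, replacing $\bar\rho$ by $\rho(U_K)$ changes the outcome of the comparison. Since $\xi$ has density $4/\epsilon$, by \eqref{eq:rho} this has probability at most $8t\epsilon^{-1}(\ell/H)^{1/2}$.
\item $\rho(U_t)>\rho(U_K)+\xi$. For the same reason, this has probability at most $16\epsilon^{-1}(\ell/H)^{1/2}$.
\item $\hat R(\tilde F_{U_K})>\hat R(F_{U_K})+\epsilon/4$. By Markov's inequality, this has probability at most $16\epsilon^{-1}2^{-\ell}$.
\end{enumerate}
The sum of these bounds over $t\le K/2$ is $O\{(\log p)^{-1/2}\}$. So the two interactions coincide with probability $1-o(1)$. The ideal output is independent of $U_K$, and Step~4 finishes the proof.\qed

\subsection{Part (b)}

Let $U$ be uniform and $D=[p]\setminus U$. Suppose that all training inputs satisfy $M(x)=I(x)=J$ for one set $J$. The learner then returns $F_J$ if $J\subseteq U$, and $F_\emptyset$ otherwise. On every other training set it returns $F_U$.

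In the first case, the output agrees with $F_U$ on $\{x:M(x)=I(x)=J\}$. Its excess risk can exceed $\epsilon$ only if this set has $Q$-probability below $1-\epsilon/4$. Conditioning on the first training point shows that this happens with probability at most $(1-\epsilon/4)^{n-1}\le p^{-2}$. So the instance is admissible.

Each fit of a procedure of kind~(b) reveals only whether $J\subseteq U$. Suppose that it makes at most $N_0=o(p)$ fits. Given the rows and the procedure's own randomness, its output lies in a list of at most $2^{N_0}$ sets that is independent of $U$. Choose $\beta\to0$ with $\beta p/(N_0+1)\to\infty$. By Hoeffding's inequality, with probability at least $1-2^{N_0}e^{-\beta p/18}=1-o(1)$, every listed set with $r\ge\beta p$ members in $[p]$ contains at least $r/3$ nulls. Such a set has FDP at least $1/4$. Hence $\P(|\cA\cap[p]|\ge\beta p)\le4\alpha+o(1)$. Since $|D|\ge p/3$ with probability $1-o(1)$, the average power is at most $4\alpha+3\beta+o(1)$.\qed

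\subsection{Part (c)}

Let $H=(\log p)^3$. Draw independent types $\sigma_1,\ldots,\sigma_p$, equal to $0$, $1$ and $-1$ with probabilities $1/2$, $1/4$ and $1/4$. Put $U=\{j:\sigma_j=0\}$ and $D=\{j^*\}$, where $j^*$ is uniform on $[p]\setminus U$. Marginally, $j^*$ is uniform on $[p]$.

The comparator $G_\sigma$ is zero if the key is missing. Otherwise it equals $y(x)$ if $I(x)\subseteq U$, and equals $\sigma_j$ for the smallest $j\in I(x)\setminus U$ if there is one. It reads no coordinate in $U$, and $G_\sigma(X)=Y$. We take $f^*$ to be its restriction to complete inputs.

Let $\Gamma(x)$ consist of the $\ell$ smallest members of $I(x)$, or all of them if there are fewer. Put $\Gamma(x)=\emptyset$ if the key is missing. Let $\tilde G_\sigma$ equal $G_\sigma$, except that it is zero when $|I(x)|>\ell$ and $\Gamma(x)\subseteq U$. Then $\tilde G_\sigma(x)$ depends only on the types in $\Gamma(x)$, and it differs from $G_\sigma(x)$ with probability at most $2^{-\ell}$.

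For $v\in\{0,\pm1\}^T$, let $\sigma'$ have $\sigma'_T=v$ and fresh independent types elsewhere. Let $\pi_v(x)$ be the probability that the key is present, $|I(x)|\le\ell$, and $\sigma'$ vanishes on $I(x)$. This is the event on which $\tilde G_{\sigma'}$ uses $y(x)$. Define
\[
h_v(x)=\begin{cases}E\,\tilde G_{\sigma'}(x),&\text{if }\pi_v(x)\in\{0,1\},\\0,&\text{otherwise}.\end{cases}
\]
This uses $y(x)$ only when $I(x)\subseteq T$, so it is well defined if $j^*\notin T$. We claim that
\begin{equation}\label{eq:dom}
\{z-h_v(x)\}^2\le E\{z-\tilde G_{\sigma'}(x)\}^2\qquad\text{for all }|z|\le1 .
\end{equation}
For $\pi=\pi_v(x)\in\{0,1\}$, this is Jensen's inequality. Otherwise $\pi\le1/2$, and $\tilde G_{\sigma'}(x)$ is $y(x)$ with probability $\pi$ and a fair sign with probability $1-\pi$. Since $|y(x)|\le1/2$, the right side of \eqref{eq:dom} is then at least $z^2-\pi+(1-\pi)\ge z^2$. This proves the claim.

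The learner concedes if $j^*\in T$. Otherwise it proposes the $h_v$ with the smallest training risk, and Step~3 applies. The ideal interaction that never concedes is independent of $(\sigma,j^*)$. Fix one of its training sets. By \eqref{eq:dom}, the proposal has training risk at most $E\{\hat R(\tilde G_\sigma)\mid\sigma_T\}$. A concession therefore requires one of three events:
\[
j^*\in T,\qquad
\hat R(\tilde G_\sigma)<E\{\hat R(\tilde G_\sigma)\mid\sigma_T\}-\epsilon/4,\qquad
\hat R(G_\sigma)<\hat R(\tilde G_\sigma)-\epsilon/4 .
\]
By \eqref{eq:heavy}, Lemma~\ref{lem:bd} and Markov's inequality, their probabilities sum to at most
\[
\ell H/p+\exp\{-\epsilon^2H/(128\ell)\}+16\epsilon^{-1}2^{-\ell}=O\{(\log p)^4/p\}.
\]
With $o\{p/(\log p)^4\}$ fits, a concession thus occurs with probability $o(1)$. Step~4 finishes the proof.\qed

\subsection{Part (d)}

Let $U=\{j^*\}$ with $j^*$ uniform on $[p]$, and let $D=[p]\setminus U$. The learner always proposes $F_\emptyset$. The functions $F_{\{j\}}$ and $F_\emptyset$ differ only where $M(x)=\{j\}$, or where $M(x)=\emptyset$ and $I(x)=\{j\}$. These sets of inputs are disjoint for different $j$. A concession requires the set for $j^*$ to contain more than a fraction $\epsilon/8$ of the training points, and at most $8/\epsilon$ indices have this property.

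The interaction that never concedes is independent of $j^*$. With $o(p)$ fits, its output $\cA^\circ$ therefore equals $\cA$ with probability $1-o(1)$. It follows that
\[
\alpha\ge\P(j^*\in\cA)\ge E|\cA^\circ\cap[p]|/p-o(1).
\]
Hence the average power is at most $\alpha+o(1)$.\qed

\section{Basic Lemmas}

\begin{lemma}\label{lem:rel}
Let $\hat e$ be the average of $k$ independent copies of a variable with values in $[0,4]$ and mean $e$. For $0<\kappa\le1/3$ and $t>0$,
\[
\P\{|\hat e-e|>\kappa(e\vee t)\}\le2\exp(-k\kappa^2t/9).
\]
\end{lemma}

\begin{proof}
The variance of the variable is at most $4e$. Bernstein's inequality~\cite{BLM} bounds the probability of a deviation larger than $x$ by $2\exp\{-kx^2/(8e+8x/3)\}$. For $x=\kappa(e\vee t)$, the denominator is at most $9(e\vee t)$.
\end{proof}

\begin{lemma}[Bounded differences; {\cite[Corollary 3.2 and Theorem 6.2]{BLM}}]\label{lem:bd}
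Let $Z$ be a function of independent variables that changes by at most $c_j$ when the $j$th variable is changed. Then $\mathrm{Var}(Z)\le\frac14\sum_jc_j^2$, and $\P(Z<EZ-t)\le\exp(-2t^2/\sum_jc_j^2)$ for $t>0$.
\end{lemma}

\begin{thebibliography}{99}

\bibitem{BH} Benjamini Y, Hochberg Y. Controlling the false discovery rate: a practical and powerful approach to multiple testing. J R Stat Soc Ser B, 1995, 57: 289--300

\bibitem{BLM} Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford University Press, 2013

\bibitem{Candes} Cand\`es E, Fan Y, Janson L, et al. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. J R Stat Soc Ser B, 2018, 80: 551--577

\bibitem{Covert} Covert I, Lundberg S, Lee S-I. Explaining by removing: a unified framework for model explanation. J Mach Learn Res, 2021, 22(209): 1--90

\bibitem{FS} Freund Y, Schapire R E. A decision-theoretic generalization of on-line learning and an application to boosting. J Comput System Sci, 1997, 55: 119--139

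\bibitem{Frye} Frye C, de Mijolla D, Begley T, et al. Shapley explainability on the data manifold. In: International Conference on Learning Representations, 2021

\bibitem{Gan} Gan L, Zheng L, Allen G I. Model-agnostic confidence intervals for feature importance: a fast and powerful approach using minipatch ensembles. arXiv:2206.02088, 2022

\bibitem{Gao} Gao Y, Stevens A, Raskutti G, et al. Lazy estimation of variable importance for large neural networks. In: International Conference on Machine Learning, 2022

\bibitem{GKR} Globus-Harris I, Kearns M, Roth A. An algorithmic framework for bias bounties. In: ACM Conference on Fairness, Accountability, and Transparency, 2022

\bibitem{Gu} Gu Y, Yin Q, Cai T, et al. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026

\bibitem{Hooker} Hooker G, Mentch L, Zhou S. Unrestricted permutation forces extrapolation: variable importance requires at least one more model, or there is no free variable importance. Stat Comput, 2021, 31: 82

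\bibitem{Lei} Lei J, G'Sell M, Rinaldo A, et al. Distribution-free predictive inference for regression. J Amer Statist Assoc, 2018, 113: 1094--1111

\bibitem{NY} Nemirovsky A S, Yudin D B. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983

\bibitem{Okoroafor} Okoroafor P. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026

\bibitem{Semi} Reyero-Lobo A, Thirion B, Neuvial P. Semi-knockoffs: a model-agnostic conditional independence testing method with finite-sample guarantees. arXiv:2601.23124, 2026

\bibitem{Shah} Shah R D, Peters J. The hardness of conditional independence testing and the generalised covariance measure. Ann Statist, 2020, 48: 1514--1538

\bibitem{Dropout} Srivastava N, Hinton G, Krizhevsky A, et al. Dropout: a simple way to prevent neural networks from overfitting. J Mach Learn Res, 2014, 15: 1929--1958

\bibitem{Tansey} Tansey W, Veitch V, Zhang H, et al. The holdout randomization test for feature selection in black box models. J Comput Graph Statist, 2022, 31: 151--162

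\bibitem{Tosh} Tosh C, Hsu D. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In: International Conference on Machine Learning, 2022

\bibitem{MAS} Wen M, Ren H, Zou C. Controlling the false discovery rate via model-agnostic importance measures. arXiv:2610.21360, 2026

\bibitem{Williamson} Williamson B D, Gilbert P B, Simon N R, et al. A general framework for inference on algorithm-agnostic variable importance. J Amer Statist Assoc, 2023, 118: 1645--1658

\bibitem{Wolpert} Wolpert D H. Stacked generalization. Neural Netw, 1992, 5: 241--259

\bibitem{Zhou} Zhou Y, Porwal U, Zhang C, et al. Parallel feature selection inspired by group testing. In: Advances in Neural Information Processing Systems, 2014

\end{thebibliography}
\end{document}
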